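# A closed-form optimal non-reversible drift and a short proof of its rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelièvre, Nier and Pavliotis proved that a Gaussian diffusion with precision matrix $S$ in dimension $N$ can be accelerated to the optimal rate $\operatorname{Tr}(S)/N$ by a linear drift that preserves its equilibrium. They also bounded the prefactor, both for the drift flow and for the diffusion semigroup. We give a short, self-contained proof of both theorems. An optimal drift is written down in the eigenbasis of $S$, and one matrix multiplication verifies it. The estimate then passes to the semigroup by taking one gradient. The prefactor for the semigroup can be any number greater than one.

## 1 Introduction

### 1.1 Motivation

Let $S$ be a real symmetric positive definite $N\times N$ matrix, with extreme eigenvalues $s_{\min}$ and $s_{\max}$. The Gaussian density

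$$\psi_\infty(x)=\frac{\det(S)^{1/2}}{(2\pi)^{N/2}}\,e^{-x^TSx/2}$$

is the equilibrium of the reversible diffusion $dX_t=-SX_t\,dt+\sqrt2\,dW_t$. This process relaxes at the rate $s_{\min}$, so a single flat direction makes it a slow sampler. It is the basic model on which to measure what is gained by giving up reversibility.

### 1.2 Non-reversible diffusion

Let $\mathcal A_N(\mathbb R)$ be the space of real antisymmetric matrices. For $J\in\mathcal A_N(\mathbb R)$, the process

$$dX_t=-B_JX_t\,dt+\sqrt2\,dW_t,\qquad B_J=(I+J)S,$$

has the same equilibrium $\psi_\infty$. Its generator is

$$\mathcal L_J=\Delta-(B_Jx)\cdot\nabla .$$

One wants to choose $J$ so that $e^{t\mathcal L_J}$ converges at the largest exponential rate, with a controlled constant in front of the exponential. The best rate is the mean eigenvalue of $S$, which we denote throughout by

$$\lambda=\frac{\operatorname{Tr}(S)}{N}.$$

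### 1.3 Bibliography

Hwang, Hwang-Ma and Sheu [9] identified $\lambda$ as the supremum of the possible rates. The statements proved below are Theorems 1 and 2 of Lelièvre, Nier and Pavliotis [10]. Attainment of the supremum is also the subject of Wu, Hwang and Chu [13], which we have not been able to consult.

The proof in [10] has a matrix part and an analytic part. The matrix part first builds an orthonormal basis in which $S$ has constant diagonal, by induction on $N$ and the intermediate value theorem. It then solves a Lyapunov equation entry by entry in that basis. The later constructions of Guillin and Monmarché [8], Arnold and Signorello [3], and Zhu, Marzouk, Spiliopoulos and Zhang [14] also rest on a basis with constant diagonal.

The analytic part of [10] obtains decay in a gradient norm by Wick calculus, and returns to $L^2$ through a contour integral for sectorial operators. A sharper fact is available: in normalized coordinates, the semigroup on centered functions has the same norm as the flow of the drift. This is Theorem 3.4 of Arnold, Schmeiser and Signorello [2], who prove it with symmetric tensors. It can also be read from second quantization (Chojnowska-Michalik and Goldys [5]) or from the Bargmann transform (Aleman and Viola [1, (1.9)]). Monmarché [11, Section 4.3] has another way to turn a contraction property into $L^2$ decay without a smoothing estimate.

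The simplest earlier proof that we know combines the matrix part of [10] with this equality of norms. It is carried out in [3] for the variant in which the diffusion matrix is optimized too, and it already gives a prefactor arbitrarily close to one.

We borrow two classical ideas.

- A symmetric matrix of trace zero is the self-commutator of a weighted shift. See Thompson [12] and Fan and Fong [6] on self-commutators.
- The gradient commutes with an Ornstein–Uhlenbeck semigroup up to the drift flow. This is standard in Bakry–Émery theory [4], and a form of it is applied to the present problem in [8].

The splitting of the semigroup by polynomial degree is also classical, and it appears in [10]. All three facts are proved below.

### 1.4 Outline of the paper

Our contribution is the proof, which differs from the earlier ones in both parts.

1. *The optimal drift is a formula.* The self-commutator identity yields a rescaled drift matrix of the form $\lambda I+QK$, with $Q$ positive definite and $K$ antisymmetric. Its spectrum and its decay can be read off at once. No basis with constant diagonal is built, and no equation is solved.
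2. *The return from gradients to functions costs nothing.* On each degree, the gradient norm is a constant multiple of the $L^2$ norm, and the constant cancels. This replaces the Wick calculus and sectorial estimates, and equally the tensor or Fock space representations. The same identity gives the compactness of the resolvent.

Apart from elementary linear algebra and operator theory, we use only the density of polynomials in $L^2$ of a Gaussian measure.

Section 1.5 states the results and Section 2 normalizes the equilibrium. Section 3 treats the matrix problem and Section 4 the semigroup. Section 5, which the proofs do not need, gives an example and a dimension-free bound on the rescaled perturbation.

### 1.5 Main results

For a matrix, $\|\cdot\|$ is the Euclidean operator norm and $\kappa(M)=\|M\|\,\|M^{-1}\|$.

**Theorem 1.** *We have*

$$\max_{J\in\mathcal A_N(\mathbb R)}\ \min\operatorname{Re}\sigma(B_J)=\lambda. \tag{1}$$

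*For every $C>1$ there is a maximizer $J_{opt}$, given explicitly in Section 3.2, such that*

$$\|e^{-tB_{J_{opt}}}\|\le C\,\kappa(S)^{1/2}\,e^{-\lambda t}\qquad(t\ge0). \tag{2}$$

For the second theorem, we consider $\mathcal L_J$ in $L^2(\psi_\infty)=L^2(\mathbb R^N,\psi_\infty dx;\mathbb C)$ on the domain

$$D(\mathcal L_J)=\{u\in L^2(\psi_\infty):\ \mathcal L_Ju\in L^2(\psi_\infty)\},$$

with derivatives in the sense of distributions.

**Theorem 2.** *For every $J\in\mathcal A_N(\mathbb R)$, the operator $\mathcal L_J$ has compact resolvent and generates a strongly continuous contraction semigroup. Moreover,*

$$\max_{J\in\mathcal A_N(\mathbb R)}\ \min\operatorname{Re}\big(\sigma(-\mathcal L_J)\setminus\{0\}\big)=\lambda, \tag{3}$$

*with the same maximizers as in (1). If $C$ and $J_{opt}$ are as in Theorem 1 and $J=\pm J_{opt}$, then for all $u\in L^2(\psi_\infty)$ and $t\ge0$,*

$$\Big\|e^{t\mathcal L_J}u-\int u\,\psi_\infty\,dx\Big\|_{L^2(\psi_\infty)}\le C\,e^{-\lambda t}\,\Big\|u-\int u\,\psi_\infty\,dx\Big\|_{L^2(\psi_\infty)}. \tag{4}$$

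Theorem 1 comes from Propositions 1 and 2, and Theorem 2 then comes from Propositions 3, 4 and 5. The estimate for probability densities is a direct consequence.

**Corollary 1.** *Let $J=\pm J_{opt}$, and let $\psi_t$ be the solution in $L^2(\psi_\infty^{-1})$ of $\partial_t\psi_t=\nabla\cdot(B_Jx\,\psi_t+\nabla\psi_t)$, starting from a probability density $\psi_0$ in that space. Then*

$$\|\psi_t-\psi_\infty\|_{L^2(\psi_\infty^{-1})}\le C\,e^{-\lambda t}\,\|\psi_0-\psi_\infty\|_{L^2(\psi_\infty^{-1})}.$$

*Proof.* As in [10], the substitution $\psi_t=u_t\psi_\infty$ turns the equation into $\partial_tu_t=\mathcal L_{-J}u_t$. Apply (4) to $u_0$, whose mean is $1$. ∎

**Remark 1.** In [10] the prefactors in (2) and (4) are $C_N^{(1)}\kappa(S)^{1/2}$ and $C_N^{(2)}\kappa(S)^{7/2}$, with $C_N^{(2)}=O(N^3)$. Since $\kappa(S)\ge1$, the statements above contain those of [10].

## 2 Rescaling

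Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. The substitution $u(x)=f(y)$, $y=S^{1/2}x$, is a unitary map from $L^2(\psi_\infty)$ onto $L^2(\gamma)$, and it preserves means. Put

$$\tilde J=S^{1/2}JS^{1/2},\qquad \tilde B_J=S^{1/2}B_JS^{-1/2}=S+\tilde J. \tag{5}$$

The map $J\mapsto\tilde J$ is a bijection of $\mathcal A_N(\mathbb R)$. Since $\nabla_x=S^{1/2}\nabla_y$, the operator $\mathcal L_J$ becomes

$$\nabla\cdot S\nabla-(\tilde B_Jy)\cdot\nabla. \tag{6}$$

## 3 The matrix problem

### 3.1 An upper bound for general $J$

**Proposition 1.** *For every $J\in\mathcal A_N(\mathbb R)$, we have $\min\operatorname{Re}\sigma(\tilde B_J)\le\lambda$.*

*Proof.* The $N$ eigenvalues of $S+\tilde J$, counted with multiplicity, add up to $\operatorname{Tr}(S)=N\lambda$. ∎

### 3.2 An optimal matrix

Let $e_1,\dots,e_N$ be orthonormal eigenvectors of $S$, with eigenvalues $s_1\ge\dots\ge s_N$. Set

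$$c_k=\sum_{j\le k}(s_j-\lambda).$$

Then $c_0=c_N=0$. Also $c_k\ge0$, because the $k$ largest eigenvalues have mean at least $\lambda$. Define the weighted shift

$$R=\sum_{k=1}^{N-1}\sqrt{c_k}\;e_ke_{k+1}^T .$$

It satisfies $RR^Te_k=c_ke_k$ and $R^TRe_k=c_{k-1}e_k$ for $1\le k\le N$. Hence

$$RR^T-R^TR=S-\lambda I. \tag{7}$$

**Proposition 2.** *For $a>2\|R\|$, consider the antisymmetric matrix*

$$\tilde J=a\,(R^T-R)+(R^T)^2-R^2 \tag{8}$$

*and the symmetric matrix $Q=aI+R+R^T$. Then $\sigma(S+\tilde J)\subset\lambda+i\mathbb R$, and for $t\ge0$,*

$$\|e^{-t(S+\tilde J)}\|\le\kappa(Q)^{1/2}\,e^{-\lambda t},\qquad \kappa(Q)\le\frac{a+2\|R\|}{a-2\|R\|}. \tag{9}$$

*Proof.* The eigenvalues of $Q$ lie within $2\|R\|$ of $a$. So $Q$ is positive definite and $\kappa(Q)$ obeys the stated bound. Let $K=R^T-R$. By (7),

$$QK=aK+(R^T)^2-R^2+RR^T-R^TR=\tilde J+S-\lambda I .$$

Therefore

$$S+\tilde J=\lambda I+Q^{1/2}\,\Omega\,Q^{-1/2},\qquad\Omega=Q^{1/2}KQ^{1/2}.$$

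The matrix $\Omega$ is real and antisymmetric, so its spectrum is imaginary and $e^{-t\Omega}$ is orthogonal. This gives the claim on the spectrum, and (9) follows from $e^{-t(S+\tilde J)}=e^{-\lambda t}Q^{1/2}e^{-t\Omega}Q^{-1/2}$. ∎

*Proof of Theorem 1.* Given $C>1$, take any $a>0$ with

$$a\ge2\|R\|\,\frac{C^2+1}{C^2-1}, \tag{10}$$

and set $J_{opt}=S^{-1/2}\tilde JS^{-1/2}$, with $\tilde J$ as in (8). Since $B_J$ and $\tilde B_J$ are similar, Propositions 1 and 2 give (1), with the maximum attained at $J_{opt}$. By (9) and (10),

$$\|e^{-t\tilde B_{J_{opt}}}\|\le C\,e^{-\lambda t}. \tag{11}$$

Undoing the conjugation (5) costs at most a factor $\|S^{1/2}\|\,\|S^{-1/2}\|=\kappa(S)^{1/2}$, which proves (2). ∎

## 4 Convergence to equilibrium in $L^2$

### 4.1 Notation and basic properties of the semigroup

We write $\langle f,g\rangle=\int\bar fg\,d\gamma$ and $\|f\|_\gamma^2=\langle f,f\rangle$, summing over components when the functions are vector valued. For any real $N\times N$ matrix $B$, define

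$$L_B=\sum_{i,j}B_{ij}\,(\partial_j-y_j)\,\partial_i .$$

For $B=\tilde B_J$ this is the operator (6), because the antisymmetric part of $B$ drops out of the second-order terms. The formal adjoint of $\partial_j$ in $L^2(\gamma)$ is $y_j-\partial_j$. So the formal adjoint of $L_B$ is $L_{B^T}$, and for polynomials $f,g$,

$$\langle f,L_Bg\rangle=-\langle B\nabla f,\nabla g\rangle=\langle L_{B^T}f,g\rangle. \tag{12}$$

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. Let $\mathcal H_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$. Polynomials are dense, so $L^2(\gamma)$ is the orthogonal sum of the finite-dimensional spaces $\mathcal H_k$. We write $f=\sum_kf_k$ accordingly, so that $f_0$ is the mean of $f$.

**Lemma 1.** *Every $L_B$ maps $\mathcal H_k$ into itself, and*

$$\|\nabla f\|_\gamma^2=k\,\|f\|_\gamma^2\qquad(f\in\mathcal H_k). \tag{13}$$

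*Proof.* The operator $L_B$ preserves $\mathcal P_k$, and $L_{B^T}$ preserves $\mathcal P_{k-1}$. By (12), $L_B$ preserves $\mathcal H_k$.

In particular $L_I+k=\Delta-y\cdot\nabla+k$ preserves $\mathcal H_k$. It also maps $\mathcal P_k$ into $\mathcal P_{k-1}$, by Euler's identity for homogeneous polynomials. So it vanishes on $\mathcal H_k$, and (12) with $B=I$ gives (13). ∎

For the rest of this section, fix $J\in\mathcal A_N(\mathbb R)$ and write $B=\tilde B_J$, $L=L_B$ and $L_k=L|_{\mathcal H_k}$.

**Proposition 3.** *On the domain $\{f\in L^2(\gamma):Lf\in L^2(\gamma)\}$, the operator $L$ equals $\bigoplus_kL_k$. It generates the strongly continuous contraction semigroup $\bigoplus_ke^{tL_k}$, and its resolvent is compact.*

*Proof.* By (12) and (13), for $f\in\mathcal H_k$,

$$\operatorname{Re}\langle f,Lf\rangle=-\langle S\nabla f,\nabla f\rangle\le-k\,s_{\min}\|f\|_\gamma^2 . \tag{14}$$

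So $e^{tL_k}$ is a contraction, and $(1-L_k)^{-1}$ has norm at most $(1+ks_{\min})^{-1}$. The contraction semigroup $\bigoplus e^{tL_k}$ is strongly continuous on polynomials, hence on $L^2(\gamma)$. Its generator is $\bigoplus L_k$, defined on those $f$ with $\sum\|Lf_k\|_\gamma^2<\infty$. The resolvent $\bigoplus(1-L_k)^{-1}$ is a norm limit of finite-rank operators, so it is compact.

It remains to compare the domains. If $\sum\|Lf_k\|_\gamma^2<\infty$, then $Lf=\sum Lf_k\in L^2(\gamma)$, since convergence in $L^2(\gamma)$ implies convergence of distributions.

Conversely, let $f$ and $Lf$ lie in $L^2(\gamma)$. Then $\langle\varphi,Lf\rangle=\langle L_{B^T}\varphi,f\rangle$ for all $\varphi\in C_c^\infty$. Take $\varphi=\chi(\cdot/n)\,p$, where $p\in\mathcal H_k$ and $\chi\in C_c^\infty$ equals $1$ near the origin. Both $\varphi$ and $L_{B^T}\varphi$ are bounded by a polynomial independent of $n$. Letting $n\to\infty$, dominated convergence and Lemma 1 give

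$$\langle p,Lf\rangle=\langle L_{B^T}p,f\rangle=\langle L_{B^T}p,f_k\rangle=\langle p,Lf_k\rangle .$$

Thus $Lf_k=(Lf)_k$, and $\sum\|Lf_k\|_\gamma^2=\|Lf\|_\gamma^2<\infty$. ∎

### 4.2 Decay of the semigroup

The next proposition is the upper bound in the known equality of norms recalled in Section 1.3.

**Proposition 4.** *If $f\in L^2(\gamma)$ has mean zero, then*

$$\|e^{tL}f\|_\gamma\le\|e^{-tB}\|\,\|f\|_\gamma\qquad(t\ge0). \tag{15}$$

*Proof.* By orthogonality it suffices to treat $f\in\mathcal H_k$ with $k\ge1$. Differentiating the definition of $L$ gives

$$\nabla L=(L-B^T)\nabla,$$

where $L$ acts on vector fields component by component. On the finite-dimensional space $(\mathcal P_k)^N$, the operator $L$ commutes with the constant matrix $B^T$. Summing the exponential series, we get

$$\nabla e^{tL}f=e^{-tB^T}e^{tL}\nabla f .$$

Both $f$ and $e^{tL}f$ lie in $\mathcal H_k$, and $e^{tL}$ is a contraction. So (13) gives

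$$\sqrt k\,\|e^{tL}f\|_\gamma=\|\nabla e^{tL}f\|_\gamma\le\|e^{-tB}\|\,\|\nabla f\|_\gamma=\sqrt k\,\|e^{-tB}\|\,\|f\|_\gamma .$$

Dividing by $\sqrt k$ proves (15). ∎

### 4.3 The spectral gap

**Proposition 5.** *We have $\min\operatorname{Re}\big(\sigma(-L)\setminus\{0\}\big)=\min\operatorname{Re}\sigma(B)$.*

*Proof.* The space $\mathcal H_1$ consists of the linear forms, and $-L(\xi\cdot y)=(B^T\xi)\cdot y$ for $\xi\in\mathbb C^N$. So every eigenvalue of $B$ is an eigenvalue of $-L$, and it is nonzero by (14).

Conversely, let $z\in\sigma(-L)\setminus\{0\}$. The resolvent is compact, so $z$ has an eigenfunction $f$. Since $zf_0=-Lf_0=0$, this function has mean zero. Now (15) gives $e^{-\operatorname{Re}z}\le\|e^{-nB}\|^{1/n}$ for all integers $n\ge1$. The right-hand side tends to the spectral radius of $e^{-B}$. Hence $\operatorname{Re}z\ge\min\operatorname{Re}\sigma(B)$. ∎

*Proof of Theorem 2.* By Section 2, $\mathcal L_J$ is unitarily equivalent to $L$. Proposition 3 gives the semigroup and the compact resolvent. By Proposition 5, the quantities maximized in (1) and (3) agree for every $J$, so they have the same maximum and the same maximizers.

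For $J=J_{opt}$, the estimate (4) follows from (15), applied to $f-f_0$, together with (11). For $J=-J_{opt}$ the same argument applies, because $\tilde B_{-J}=\tilde B_J^T$ and transposition preserves the norm in (11). ∎

## 5 An example and the size of the perturbation

Consider the test case $S=\operatorname{diag}(1,\,0.1,\,0.01)$ from [10]. Here $\lambda=0.37$, $c_1=0.63$ and $c_2=0.36$, and formula (8) reads

$$\tilde J=\begin{pmatrix}0&-a\sqrt{c_1}&-\sqrt{c_1c_2}\\ a\sqrt{c_1}&0&-a\sqrt{c_2}\\ \sqrt{c_1c_2}&a\sqrt{c_2}&0\end{pmatrix}.$$

The characteristic polynomial of $S+\tilde J-\lambda I$ is

$$z^3+\big(a^2(c_1+c_2)-(c_1-c_2)^2\big)z,$$

and the eigenvalues of $Q$ are $a$ and $a\pm\sqrt{0.99}$. For $a=3$, all three eigenvalues of the drift have real part $0.37$, and $\kappa(Q)<2$. By (9) and (15), the decay $e^{-0.01t}$ of the reversible process improves to $\sqrt2\,e^{-0.37t}$.

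In every dimension, $\tilde J$ is pentadiagonal in the eigenbasis of $S$. Its norm can also be bounded independently of $N$. Section 3.2 used the order of the eigenvalues only to ensure $c_k\ge0$, so we may reorder them to keep the $c_k$ small. This rearrangement is a known device for self-commutators, which we recall from Fong [7].

**Proposition 6.** *In Theorems 1 and 2, the matrix $J_{opt}$ can be chosen so that*

$$\|\tilde J_{opt}\|\le\frac{6C^2+2}{C^2-1}\,(s_{\max}-s_{\min}).$$

*Proof.* If $S=\lambda I$, then $\tilde J_{opt}=0$. Otherwise we list the eigenvalues one at a time, keeping $0\le c_k\le s_{\max}-s_{\min}$. Suppose $k<N$ of them are listed. The remaining differences $s_j-\lambda$ add up to $-c_k\le0$.

- If $c_k\ge\lambda-s_{\min}$, take next an eigenvalue that is at most $\lambda$. Then $0\le c_{k+1}\le c_k$.
- If $c_k<\lambda-s_{\min}$ and an eigenvalue above $\lambda$ remains, take it. Then $c_k\le c_{k+1}\le s_{\max}-s_{\min}$.
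- If no eigenvalue above $\lambda$ remains, finish in any order. The partial sums then decrease to $c_N=0$.

With this order, $\|R\|^2=\max_kc_k\le s_{\max}-s_{\min}$. Take equality in (10), and use the bound $\|\tilde J\|\le2a\|R\|+2\|R\|^2$ that follows from (8). ∎

For $C=\sqrt2$ this gives $\|\tilde J_{opt}\|\le14\|S\|$, and hence the Frobenius bound $\|\tilde J_{opt}\|_F\le14\sqrt N\,\|S\|$. The corresponding bound in [10, Section 4.1] is $4N\|S\|_F$.
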